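\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{The Exact Critical Velocity for Confining Smart Evaders with Large Swarms of Broadside Sweepers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smart evaders of speed at most $V_T$ start in a disk of radius $R_0$ and are sought by $n$ agents with line sensors of length $2r$. Francos and Bruckstein proposed $V_{LB}=\pi R_0V_T/(nr)$ as a lower bound on the velocity needed to confine them. For large swarms their sweep processes exceed it by a factor that does not tend to $1$. We close this gap for broadside sweepers, whose sensors always move perpendicular to themselves, in the limit $n\to\infty$ with $nr$ fixed. Whenever $V_{LB}>V_T$, the critical velocity for confinement to an arbitrarily small neighborhood of the disk is exactly $V_{LB}$. It is approached by a process in which the agents shuttle along slanted tracks, forming a solid wall on the way in and a staircase on the way out. Above the critical velocity this process detects all evaders. We give its limiting search time in closed form and prove it optimal among broadside processes that keep the evader region asymptotically a disk about the initial center. These results rest on an exact formula for the density of broadside sensors needed by a straight barrier, standing or moving, against any compact set of evader velocities slower than the sweepers.
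\end{abstract}

\section{Introduction}
A basic question in multi-agent search is how much speed a team needs in order to hold back evaders that know its plan. When the searchers are much faster than the evaders, a comparison of swept area with regrown area is a good guide. The purpose of a large swarm, however, is to make do with slow agents. Once the two speeds are comparable, the angle of every sensor and the time spent on every return trip affect the answer at leading order.

Patrols against targets on a fixed course go back to Koopman \cite{koopman}. Washburn \cite{wash82} bounded their performance by measuring swept area in the frame of the targets. Against an intruder who knows the patrol, he showed that a convoy of disk sensors of radius $r$ and speed $V_s>V_T$ holds a straight front up to a spacing of $2rV_s/V_T$ \cite{wash09}. His area argument gives the larger ceiling $2r\sqrt{1+V_s^2/V_T^2}$. Boergens \cite{boergens} recently found the widest corridor that one disk sensor can guard, for $V_T/V_s$ above about $0.458$. Line formations were used by Vincent and Rubin \cite{vincent}, and spirals that track the evaders' wavefront by McGee and Hedrick \cite{mcgee}. Continuum models, in which cleaning effort is placed freely along the boundary, are surveyed by Bressan \cite{bressan}.

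Francos and Bruckstein \cite{fb} consider $n$ agents with line sensors around a disk. From an area balance they derive the benchmark
\begin{equation}
V_{LB}=\frac{\pi R_0V_T}{nr},
\end{equation}
and they analyze circular and spiral pincer processes. Their later papers treat same-direction sweeps \cite{fbsame} and spirals of a single formation \cite{fbspiral}. The spiral pincer is close to $V_{LB}$ when the agents are few and fast. For $n\to\infty$ with $nr$ fixed, it makes no progress below $\sqrt{V_{LB}^2+V_T^2}$. The benchmark itself also needs a new proof in this regime. The area balance lets the whole boundary expand, although a sensor lying on the boundary blocks expansion there.

This paper treats \emph{broadside} sweepers. Each point of the sensor moves perpendicular to the sensor, as for a scan line mounted along the axle of a two-wheeled robot. We prove three results for this class.
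\begin{itemize}
\item We determine the exact density of sensors needed by a straight barrier (Theorem \ref{t:barrier}). The formula holds whenever the barrier and the evaders are slower than the sweepers, and it allows for a uniform wind or current.
\item For large swarms with $V_{LB}>V_T$, the critical velocity for confinement near the initial disk equals $V_{LB}$ (Theorem \ref{t:lower} and Corollary \ref{c:crit}).
\item Above this velocity we clean the disk in an explicit limiting time (Theorem \ref{t:time}). No broadside process whose evader region stays asymptotically a concentric disk is faster (Theorem \ref{t:opt}).
\end{itemize}

The lower bounds build on Washburn's use of straight runners, together with an inequality that is special to broadside motion. The construction combines the line formation of \cite{vincent} with the wavefront-tracking angle of \cite{mcgee,fb}. Its new feature is that each agent alternates between the two, with phases arranged as a travelling wave, so that almost no motion is wasted.

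The model of \cite{fb} also lets a sensor move obliquely or slide along itself. Our process is admissible in that model. In the large swarm limit it contracts the region faster than the spiral pincer at every radius. Our exact optimality statements concern the broadside class only. For unrestricted line sensors we show that the critical velocity for confinement is at least $\sqrt{V_{LB}^2-V_T^2}$.

Section II contains the model and the lower bound. Section III solves the straight barrier problem, and Section IV applies the solution to the disk. Section V compares the process with earlier ones, and Section VI concludes.

\section{A Universal Bound for Broadside Sweepers}
We take $V_T=1$ and write
\[
v=V_s,\qquad a=\frac{nr}{\pi},\qquad V_{LB}=\frac{R_0}{a},\qquad w=\sqrt{v^2-1}\quad(\text{for }v\ge1).
\]
The \emph{large swarm limit} is $n\to\infty$ with $R_0$, $a$ and $v$ fixed.

An evader starts in the closed disk of radius $R_0$ about the origin and moves at speed at most $1$. A sensor is a closed segment of length $2r$ that moves continuously, and its center has speed at most $v$. An evader is detected when it touches a sensor. The sweepers choose their initial positions, and sensors may overlap, as for the drones at different heights in \cite{fb}. The evader region $\Omega(t)$ is the set of positions at time $t$ of evaders not detected during $[0,t]$. A process \emph{confines to radius} $R$ if every $\Omega(t)$ lies in the closed disk of radius $R$ about the origin.

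A process is \emph{broadside} if each point of each sensor has a Lipschitz path whose velocity, at almost every time, is perpendicular to the sensor and of magnitude at most $v$. Such a sweeper can turn in place, drive straight and turn again. Each turn is by at most a right angle and takes time at most $\pi r/(2v)$. Hence any placement of the sensor whose center is at distance $L$ can be reached in time
\begin{equation}
(L+\pi r)/v.
\label{e:transfer}
\end{equation}

Let $\nu$ be a unit normal of a broadside sensor, and let $u$ be the velocity of one of its points. For every vector $e$ with $|e|\le v$,
\begin{equation}
|(e-u)\cdot\nu|\le v-\frac{e\cdot u}{v}.
\label{e:key}
\end{equation}
Indeed, put $u=p\nu$ and $\gamma=e\cdot\nu$. The right side is nonnegative, and
\[
(v-p\gamma/v)^2-(\gamma-p)^2=(v^2-p^2)(v^2-\gamma^2)/v^2\ge0 .
\]
The left side of (\ref{e:key}) is the rate at which a unit length of sensor meets evaders of velocity $e$. The right side is affine in $u$, so its integral depends only on elapsed time and net displacement.

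Fix $0<D<R$, $\delta\ge0$ and $c\ge0$. A \emph{runner} starts at time $0$ in the annulus $R-D<|x|<R$ and moves radially outwards at unit speed. Its label $(|x|-t,\arg x)$ is constant, and the set of all labels has measure $2\pi D$. We call a runner \emph{caught} if it is detected in the zone
\begin{equation}
R-D+t\le |x|\le R+\delta-ct,\qquad 0\le t\le t_1=\frac{D+\delta}{1+c}.
\label{e:zone}
\end{equation}

\begin{lemma}\label{l:run}
Let $v\ge1$. The labels of the runners caught by one broadside sweeper have measure at most
\begin{equation}
\frac{2r(D+\delta)}{(R-D)\,\mu(c)},\qquad\text{where}\quad \mu(c)=\frac{v(1+c)}{v^2+c}.
\label{e:mu}
\end{equation}
\end{lemma}
\begin{proof}
Let $x(t)$ be any Lipschitz path and put $f=|x|$. Let $I$ be the set of times at which the path is in the zone. We first show that, for $s\ge1$,
\begin{equation}
\int_I\Big(s-\frac{f'}{s}\Big)dt\le t_1\Big(s+\frac cs\Big).
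\label{e:clamp}
\end{equation}
Let $\tilde f(t)$ be the point of $[R-D+t,\,R+\delta-ct]$ nearest to $f(t)$. Almost everywhere on $I$ we have $\tilde f'=f'$. Off $I$ we have $\tilde f'\in\{1,-c\}$, so $s-\tilde f'/s\ge0$ there. The integral is therefore at most $st_1+(\tilde f(0)-\tilde f(t_1))/s$. Since $\tilde f(0)\le R+\delta$ and $\tilde f(t_1)=R+\delta-ct_1$, this gives (\ref{e:clamp}).

Parametrize the sensor by arclength as $x(t,\ell)$, $|\ell|\le r$. The caught labels lie in the image of the map $(t,\ell)\mapsto(|x|-t,\arg x)$, restricted to the zone. With $e=x/|x|$ and $u=\partial_tx$, the absolute Jacobian of this map is $|(e-u)\cdot\nu|/|x|$. By (\ref{e:key}) it is at most $(v-\partial_t|x|/v)/(R-D)$. The measure of a Lipschitz image is at most the integral of the absolute Jacobian. Apply (\ref{e:clamp}) with $s=v$ for each $\ell$, and integrate over $\ell$.
\end{proof}

\begin{thm}\label{t:lower}
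Suppose that a process confines the evaders to radius $(1+\varepsilon^2)R_0$, where $0<\varepsilon<1$.

(a) If the process is broadside then, for every $n$ and $r$,
\[
\max(V_s,V_T)\ge\frac{1-\varepsilon}{1+\varepsilon}\,V_{LB}.
\]

(b) For any process, with an error term that vanishes in the large swarm limit at fixed $\varepsilon$,
\[
\sqrt{V_s^2+V_T^2}\ge\frac{1-\varepsilon}{1+\varepsilon}\,V_{LB}-o(1).
\]
\end{thm}
\begin{proof}
Raising the speed limit keeps a process admissible, so in (a) we may replace $v$ by $\max(v,1)$. Take $R=R_0$, $D=\varepsilon R_0$, $\delta=\varepsilon^2R_0$ and $c=0$. Every runner must be caught, and Lemma \ref{l:run} gives
\[
2\pi D\le\frac{2nrv(D+\delta)}{R_0-D}.
\]
This rearranges to (a). Part (b) is Washburn's argument adapted to the disk, and is proved in the Appendix.
\end{proof}

\section{Multiple Agents on a Straight Front: the Shuttle Sweep Process}
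In this section we identify the plane with $\mathbb C$. A dot denotes the Euclidean inner product, and subscripts $x,y$ denote coordinates. Evaders are Lipschitz paths whose velocities lie in a given compact set $E\subset\{|e|<v\}$.

Let $|U|<v$. The \emph{height} of a point $X$ at time $t$ is $(X-Ut)_y$. A \emph{barrier of velocity $U$ and density $\mu>0$} is a broadside motion of sweepers $j\in\mathbb Z$, for $t\in\mathbb R$, with a constant $C$ such that:
\begin{itemize}
\item[(B1)] sensor $j$ always lies within distance $Cr$ of the point $Ut+2rj/\mu$;
\item[(B2)] an evader that moves from height at most $-Cr$ to height $Cr$ is detected on the way.
\end{itemize}
Thus $\mu$ is the sensor length per unit length of front. Rescaling space and time together changes $r$ and preserves $U$, $\mu$ and $C$.

\begin{thm}\label{t:barrier}
Let $E\subset\{|e|<v\}$ be compact, let $|U|<v$, and suppose that
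\begin{equation}
\mu^*=\max_{e\in E}\frac{v\,(e-U)_y}{v^2-e\cdot U}
\label{e:mustar}
\end{equation}
is positive. Then the infimum of the densities of broadside barriers of velocity $U$ is $\mu^*$.
\end{thm}

If $E$ is the unit disk and $U=-ic$ with $0\le c<v$, the quotient increases with $e_y$. Then $\mu^*$ is the function $\mu(c)$ of (\ref{e:mu}). For drones holding a fixed line in a wind $\omega$ against evaders on the ground, one works in the frame of the air. There $U=-\omega$ and $E$ is the unit disk about $-\omega$, and the theorem applies if $|\omega|+1<v$.

The construction is easiest to picture when $U=0$ and $E$ is the unit disk. Each agent then goes in with velocity $(w,-1)$ and comes back with velocity close to $(-w,1)$. Its right neighbor does the same slightly later. On the way in, the delay puts the sensors end to end, and they form a wall. On the way out, the same delay puts the top of each sensor level with the bottom of the previous one. They form a staircase whose open treads rise as fast as an evader can run. Short connecting moves seal the junctions between walls and staircases.

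\begin{proof}
\emph{Step 1: necessity.} Let $e$ attain (\ref{e:mustar}). Consider evaders of constant velocity $e$, labelled by $X-et$. By (\ref{e:key}), (B1) and the Jacobian bound used in Lemma \ref{l:run}, one sweeper detects labels of area at most $2rL(v-e\cdot U/v)+O(1)$ in time $L$. The evaders that cross height $-Cr$ during a time $L$, over a stretch of length $L$ moving with the barrier, have labels of area $L^2(e-U)_y$. Each reaches height $Cr$ in bounded time. Together they can therefore meet only $\mu L/(2r)+O(1)$ sweepers. Letting $L\to\infty$ gives $(e-U)_y\le\mu(v-e\cdot U/v)$, that is, $\mu\ge\mu^*$.

\emph{Step 2: the two velocities.} By reflection we may assume $U_x\ge0$. For $\mu>0$ put
\[
P=v^2-|U|^2,\qquad G=iv+\mu U,\qquad \Delta=|G|^2-(\mu v+U_y)^2=U_x^2+(1-\mu^2)P.
\]
When $\mu=\mu^*$, the maximizer $e$ satisfies $G\cdot(e-U)=\mu P$. Hence $G\ne0$ and $G\cdot e=v(\mu v+U_y)$. Since $|e|<v$, this gives $\Delta>0$. From now on fix any $\mu>\mu^*$ close enough to $\mu^*$ that $\Delta>0$. Then
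\begin{equation}
G\cdot(e-U)<\mu P\qquad(e\in E).
\label{e:half}
\end{equation}
Define
\[
\sigma=\frac{P}{U_x+\sqrt\Delta},\qquad W=U+\sigma,\qquad \kappa=\frac{\mu\sigma}{v},\qquad \tau=\frac{2r}{\mu\sigma}.
\]
Here $W$ will be the velocity of the wave and $\tau$ the delay between neighbors. The number $\sigma>0$ solves $(1-\mu^2)\sigma^2+2U_x\sigma=P$. Consequently
\begin{equation}
|W|^2=v^2(1+\kappa^2),\qquad W\cdot U=v^2-\sigma\sqrt\Delta<v^2.
\label{e:W}
\end{equation}
Put
\[
u_B=\frac{W}{1+i\kappa},\qquad b=U-u_B,\qquad u_A=U+\frac{P}{|b|^2}\,b .
\]
Then $|u_B|=v$ and $W\cdot u_B=v^2$. By the intersecting chords theorem, $u_A$ is the other end of the chord of the circle $|u|=v$ through $u_B$ and $U$. So $|u_A|=v$, and (\ref{e:W}) gives $W\cdot u_A<v^2$.

We have $(1+i\kappa)b=i\kappa U-\sigma=i\sigma G/v$. It follows that $G=(v/\sigma)(\kappa-i)b$, and so $G\cdot b=\mu|b|^2$. Therefore $G\cdot(u_A-U)=\mu P$, and (\ref{e:half}) becomes $G\cdot(e-u_A)<0$. Set
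\[
S=-\frac{2ri}{v}\,u_A,\qquad T=\tau(W-u_A)+S=\tau(1+i\kappa)(u_B-u_A).
\]
These vectors will be a riser and a tread of the staircase. Since $u_A-u_B$ is a positive multiple of $b$, the vector $iT$ is a positive multiple of $G$. We obtain
\begin{equation}
(iT)\cdot(e-u_A)<0\quad(e\in E),\qquad (iT)\cdot S=\frac{2r\tau}{v}\,(v^2-W\cdot u_A)>0.
\label{e:stair}
\end{equation}

\emph{Step 3: infinite walls and staircases.} Use the wave frame $Z=X-Wt$. For $u\in\{u_A,u_B\}$ put $k=u-W$ and $N=-ik/|k|$, with the corresponding subscripts. A \emph{column} is a family of sensors perpendicular to $u$, with centers $Z_0+(t-j\tau)k$ for $j\in\mathbb Z$. Let $d(Z)=N\cdot(Z-Z_0)$ be the signed distance from its line. We claim that in the presence of either column,
\begin{equation}
\text{an evader that has $d<-r$ keeps $d<r$ for as long as it is undetected.}
\label{e:screen}
\end{equation}

For column $B$, the vector $k_B=-i\kappa u_B$ is perpendicular to $u_B$, and $\tau|k_B|=2r$. The sensors therefore cover the line $d=0$, which proves the claim.

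For column $A$, write $Z-Z_0-tk_A=\xi T+\eta S$. Since $-\tau k_A=T-S$, sensor $j$ is the set
\[
\xi=j,\qquad |\eta+j|\le\tfrac12 .
\]
Call $|\eta+j|\le\frac12$ lane $j$. By (\ref{e:stair}), $\eta$ decreases along every evader path. An undetected evader in lane $j$ with $\xi<j$ keeps $\xi<j$ while it is in that lane. It can only leave for lane $j+1$, which it enters with $\xi<j+1$. So it always has a smaller $\xi$ than a sensor point with the same $\eta$. Now $d$ increases with $\xi$, because $N_A\cdot T$ is a positive multiple of $(iT)\cdot S$. Also, every sensor point has $|d|\le r$. Hence $d<-r$ implies $\xi<j$ in lane $j$, and $\xi<j$ in lane $j$ implies $d<r$. This proves (\ref{e:screen}). The argument applies to any $u_A$ of magnitude $v$ that satisfies (\ref{e:stair}).

\emph{Step 4: the cycle of one agent.} The point $W$ lies outside the disk $|u|\le v$. The rays from $W$ that meet this disk fill an angle smaller than $\pi$. They turn clockwise from the tangent at $u_B$ to the tangent at $u_C=W/(1-i\kappa)$. Since $W\cdot u_C=v^2$, we have $u_A\ne u_C$. So the compact subset $K=E\cup\{U,u_A,u_B\}$ of the disk misses the second tangent.

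Choose a unit vector $z$ strictly between the directions of $K-W$ and that tangent. Then choose $q$ near $u_C$, with $|q|<v$, so that $g=q-W$ lies strictly clockwise from $z$. With $\zeta(Z)=(iz)\cdot Z$, this ordering gives
\begin{equation}
\zeta>0\ \text{on } K-W,\qquad \zeta(g)<0,\qquad N\cdot z>0,\qquad N\cdot g>0
\label{e:order}
\end{equation}
for $N=N_A,N_B$. In particular $\zeta(U-W)=\sigma z_y>0$. Fix a time $h$ so large that
\begin{equation}
h|\zeta(g)|>2r,\qquad hN_A\cdot g>2r,\qquad hN_B\cdot g>2r,\qquad h|q|+\pi r<vh .
\label{e:h}
\end{equation}

Agent $0$ repeats the following cycle. It drives a leg with velocity $u_A$ for time $\alpha$, makes a transfer, drives a leg with velocity $u_B$ for time $\beta$, and makes another transfer. Each transfer has displacement $hq$ and duration $h$, which is feasible by (\ref{e:transfer}). The mean velocity equals $U$ exactly when
\begin{equation}
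\alpha(u_A-U)=\beta b-2h(q-U).
\label{e:close}
\end{equation}
To satisfy this, take $\beta$ large. Replace $u_A$ by the point at which the ray from $U$ in the direction of the right side meets the circle $|u|=v$, and let (\ref{e:close}) define $\alpha$. As $\beta\to\infty$, the new $u_A$ tends to the old one and $\alpha\to\infty$. The strict inequalities (\ref{e:stair}), (\ref{e:order}) and (\ref{e:h}) therefore persist, with $S,T,k_A,N_A$ recomputed.

Agent $j$ performs the same motion, delayed and shifted, so that its center is
\[
X_j(t)=X_0(t-j\tau)+j\tau W .
\]
Since $X_0(t)-Ut$ is periodic and $\tau\sigma=2r/\mu$, property (B1) holds for large $C$.

\emph{Step 5: the junctions do not leak.} In the wave frame all agents follow one track, at time intervals $\tau$. The track lies in a horizontal band $|Z_y|\le H$, and $Z_y$ is the height. Number its legs by $m\in\mathbb Z$. Let $N_m$ and $d_m$ belong to the column obtained by extending leg $m$ to a whole line. Let $M_m$ be the midpoint between the end of leg $m-1$ and the start of leg $m$. Thus leg $m$ runs from $M_m+hg/2$ to $M_{m+1}-hg/2$. For large $\alpha$ and $\beta$, the slabs
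\[
\Sigma_m=\{Z:\ \zeta(M_m)\le\zeta(Z)\le\zeta(M_{m+1})\}
\]
follow one another and cover the plane. By (\ref{e:order}), every evader visits them in increasing order.

By (\ref{e:h}), leg $m$ extends more than $r$ beyond $\Sigma_m$ on both sides. So every sensor of its column that meets $\Sigma_m$ belongs to an actual agent. Hence (\ref{e:screen}) holds for $d_m$ while the evader is in $\Sigma_m$.

Suppose the evader passes to $\Sigma_{m+1}$ with $d_m<r$. It does so at a point $M_{m+1}+sz$, where
\[
d_m=sN_m\cdot z+\tfrac h2N_m\cdot g,\qquad d_{m+1}=sN_{m+1}\cdot z-\tfrac h2N_{m+1}\cdot g .
\]
By (\ref{e:order}) and (\ref{e:h}), the first equation forces $s<0$, and the second then gives $d_{m+1}<-r$. By induction, an undetected evader that starts in $\Sigma_m$ with $d_m<-r$ has $d_l<r$ in every slab $\Sigma_l$ that it visits.

Finally, each point of $\Sigma_m$ is $Z'+sz$ with $Z'$ on leg $m$, and there $d_m=sN_m\cdot z$. Put $s_0=r/\min(N_A\cdot z,N_B\cdot z)$, and recall that $0<z_y\le1$. Height below $-H-s_0$ implies $d_m<-r$, and $d_m<r$ implies height below $H+s_0$. So (B2) holds once $Cr>H+s_0$.
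\end{proof}

\section{Multiple Agents Around a Disk: Critical Velocity and Search Time}
We return to evaders of unit speed and assume $v>\max(1,R_0/a)$. The function $\mu(c)$ is strictly increasing, with $\mu(0)=1/v$ and $\mu(v)=1$. Around a circle of radius $R$ the swarm has density $a/R$. Solving $\mu(c)=a/R$, and capping the result at $v$, suggests the contraction speed
\begin{equation}
c(R)=\begin{cases} v, & 0\le R\le a,\\[2pt] \dfrac{av-R}{R-a/v}, & a\le R<av.\end{cases}
\label{e:c}
\end{equation}
The corresponding time is
\begin{equation}
\Theta(R)=\int_0^R\frac{dx}{c(x)}=
\begin{cases} R/v, & R\le a,\\[2pt]
a\Big(v-\dfrac1v\Big)\ln\dfrac{a(v-1)}{av-R}-R+a+\dfrac av, & R\ge a.\end{cases}
\label{e:Theta}
\end{equation}

Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, with $\rho(0)=R_0$. A sequence of processes in the large swarm limit is \emph{round with profile} $\rho$ if two conditions hold. First, there are $\delta_n\to0$ such that $\Omega_n(t)\subset\{|x|\le\rho(t)+\delta_n\}$ for all $t$. Second, for each $t$ the set $\Omega_n(t)$ contains the disk $|x|<\rho(t)$ apart from a set of area $o(1)$. This expresses the concentric shrinking at which the processes of \cite{fb} aim. It prescribes no particular paths for the agents.

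\begin{thm}\label{t:time}
Let $V_s>\max(V_T,V_{LB})$. In the large swarm limit there are broadside processes that confine the evaders to radius $R_0+o(1)$ and detect all of them by time $\Theta(R_0)+o(1)$. They are round, with the profile given by $\Theta(\rho(t))=\max(\Theta(R_0)-t,0)$.
\end{thm}
\begin{proof}
Choose radii $R_0>R_1>\dots>R_L=0$ and speeds $0<c_l<c(R_l)$ for $0\le l<L$. Let $\bar\rho$ descend from $R_l$ to $R_{l+1}$ at speed $c_l$, and stay at $0$ afterwards. Since $1/c$ is continuous on $[0,R_0]$, we can make $\bar\rho$ uniformly as close to $\rho$ as we wish, and its vanishing time as close to $\Theta(R_0)$. By a diagonal argument, it suffices to realize $\bar\rho$ to any given accuracy for all large $n$.

We have $\mu(c_l)R_l<a$. By Theorem \ref{t:barrier} there are barriers of velocity $-ic_l$ and density $\mu_l$ with
\begin{equation}
\mu_lR_l<a.
\label{e:slack}
\end{equation}
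Let $C$ be a common constant for them. It does not depend on $r$.

Fix a large integer $m$ and equally spaced unit vectors $\nu_1,\dots,\nu_m$. Put $\Pi(y)=\{x: x\cdot\nu_k\le y\text{ for all }k\}$. This is a regular polygon for $y>0$ and is empty for $y<0$. Form $m$ teams of $2J+1$ agents, where $J=\lfloor(n/m-1)/2\rfloor$. The remaining agents rest outside the disk.

In phase $l$, team $k$ plays the agents $|j|\le J$ of barrier $l$, with vertical direction $\nu_k$ and origin $Y_l\nu_k$. The center line of this barrier is $x\cdot\nu_k=Y(t)$, where $Y$ descends from $Y_l$ at speed $c_l$. The phase ends when $Y=R_{l+1}$, except that the last phase ends when $Y=-2Cr$. Between phases the agents have a time $\theta$ to take up their new positions. We set
\[
\theta=\frac{(4C+\pi)r+\pi a/(m\min_l\mu_l)}{v-1},\qquad Y_0=R_0+Cr,\qquad Y_l=R_l+\theta+2Cr\quad(l\ge1).
\]
By (B1) and $2rJ\le\pi a/m$, an agent has to move at most $\theta+4Cr+\pi a/(m\min_l\mu_l)$ between phases. By (\ref{e:transfer}) the time $\theta$ suffices.

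We claim that undetected evaders lie in $\Pi(Y_l-Cr)$ when phase $l$ starts, and in $\Pi(Y+Cr)$ throughout it. The first statement holds for $l=0$. For $l\ge1$ it follows from the second statement for phase $l-1$, since evaders move at most $\theta$ between phases.

To prove the second statement, suppose that an undetected evader reaches one of the lines $x\cdot\nu_k=Y+Cr$, and consider the first time this happens. By (B2), it has touched some sensor $j\in\mathbb Z$ of the infinite barrier on side $k$. At the moment of contact it was in $\Pi(Y+Cr)$, and $x\cdot\nu_k\ge Y-Cr$ by (B1). The two adjacent sides of the polygon then bound its coordinate along side $k$, in absolute value, by
\[
(Y+Cr)\tan(\pi/m)+2Cr\cot(2\pi/m).
\]
Hence, by (B1), as $n\to\infty$,
\[
\frac{2r|j|}{\mu_l}\le\big(R_l+O(1/m)\big)\tan\frac\pi m+o(1),\qquad\text{whereas}\qquad \frac{2rJ}{\mu_l}\to\frac{a}{\mu_l}\cdot\frac\pi m .
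\]
By (\ref{e:slack}), $|j|\le J$ if first $m$ and then $n$ is large. So sensor $j$ is present and the evader was detected. This contradiction proves the claim.

At the end of the last phase $\Pi(Y+Cr)$ is empty, so all evaders have been detected. The total time differs from the vanishing time of $\bar\rho$ by $O(1/m)+O(r)$. The claim puts $\Omega(t)$ within radius $\bar\rho(t)+O(1/m)+O(r)$. Up to time $t$ no sensor comes closer to the origin than $\bar\rho(t)-O(1/m)-O(r)$, so evaders resting inside that radius are undetected. Taking $m$ and then $n$ large completes the proof.
\end{proof}

For fixed $R_0$ and $a$, define the \emph{critical velocity} $V_c$ as the infimum of the speeds $V_s$ with the following property: for every $\delta>0$ and all large $n$, some broadside process confines the evaders to radius $R_0+\delta$.

\begin{corollary}\label{c:crit}
If $V_{LB}>V_T$ then $V_c=V_{LB}$. If $V_{LB}<V_T$ then $V_c=0$.
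\end{corollary}
\begin{proof}
The first statement follows from Theorem \ref{t:time} and from Theorem \ref{t:lower}(a) with $\varepsilon\to0$. In the second case $a>R_0$. The sensors can then stand still as a regular $n$-gon, whose inradius $r\cot(\pi/n)$ tends to $a$. Letting them overlap shrinks this polygon until its inradius is $R_0+\delta/2$, for any small $\delta$.
\end{proof}

Thus $V_{LB}$ is not a lower bound once the sensors are long enough to fence the disk, and the critical velocity has a jump where this becomes possible. We now show that the time (\ref{e:Theta}) cannot be improved by round broadside processes.

\begin{thm}\label{t:opt}
Let $V_s>\max(V_T,V_{LB})$. Every round sequence of broadside processes needs time at least $\Theta(R_0)-o(1)$ to detect all evaders.
\end{thm}
\begin{proof}
Let $\rho$ be the profile. If $\rho(t)>0$ then $\Omega_n(t)$ is nonempty for large $n$. So we may assume that $\rho$ has a first zero $t^*$, and we must show $t^*\ge\Theta(R_0)$. Write $D^+$ for the upper right Dini derivative.

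Fix $t$ with $R=\rho(t)>0$. Suppose that $\rho(t+h)\le R-ch$ for some $c\ge0$ and all small $h>0$. Release runners at time $t$, with $D$ small and $\delta=\delta_n$. Those starting in $\Omega_n(t)$ have labels of measure $2\pi D-o(1)$, and for large $n$ all of them must be caught. By Lemma \ref{l:run}, the fraction of the swarm whose sensors meet the zone (\ref{e:zone}) is at least
\begin{equation}
\frac{(R-D)\,\mu(c)}{a}-o(1).
\label{e:frac}
\end{equation}
This fraction is at most $1$, so $\mu(c)\le a/R$. It follows that
\begin{equation}
D^+\rho(t)\ge-c(\rho(t))
\label{e:dini}
\end{equation}
whenever $a\le\rho(t)<av$.

For smaller radii we must rule out that agents posted ahead of the front let it move faster than $v$. Let $S_k$ be the set of times $t$ with $\rho(t)\ge1/k$ and $\rho(t+h)<\rho(t)-vh$ for all $0<h\le1/k$. For $t\in S_k$ apply (\ref{e:frac}) with $c=0$. For small $D$ and large $n$, a group of at least $n/(2kav)$ agents is, at time $t$, within distance $(v+1)D+o(1)$ of the circle of radius $\rho(t)$.

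Take finitely many times of $S_k$ in an interval of length $1/k$. Any two of them, $t<t'$, satisfy $\rho(t)-\rho(t')>v(t'-t)$. For small $D$ and large $n$, no agent can therefore belong to two of the groups. So there are at most $2kav$ such times, and $S_k$ is countable. Every $t$ with $\rho(t)>0$ and $D^+\rho(t)<-v$ lies in some $S_k$. Hence (\ref{e:dini}) holds whenever $0<\rho(t)<av$, with countably many exceptions.

Let $t_0$ be the last time before $t^*$ at which $\rho=R_0$. On $[t_0,t^*]$ the continuous function $f(t)=\Theta(\rho(t))+t$ has $D^+f\ge0$ outside a countable set. Such a function is nondecreasing, by the classical monotonicity theorem for Dini derivatives \cite{saks}. Thus $t^*=f(t^*)\ge f(t_0)\ge\Theta(R_0)$.
\end{proof}

\section{Comparative Analysis of the Sweep Processes}
In the spiral pincer of \cite{fb}, a sweep at radius $R$ takes time $t_R=(R-r)(e^{2\pi/(nw)}-1)$. It is followed by an inward move at speed $v$, and the radius decreases by the length of this move, $(2r-t_R)v/(v+1)$. In the large swarm limit $t_R\sim2rR/(aw)$. The radius therefore decreases only if $R<aw$, and the time per unit of radius is
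\begin{equation}
\frac1v+\frac{v+1}{v}\cdot\frac{R}{aw-R}.
\label{e:spiral}
\end{equation}
This exceeds both $1/v$ and $R/(av-R)$, so it exceeds $1/c(R)$ at every radius. Integration gives the search time
\[
\Big(1+\frac1v\Big)aw\ln\frac{aw}{aw-R_0}-R_0 .
\]
The critical velocity stated in \cite{fb} solves $V_{LB}=vw/(v+1)$ in the limit. It is larger than the velocity $\sqrt{V_{LB}^2+1}$ above which the recursion makes progress, and Table \ref{tab} lists both.

\begin{table}[ht]
\centering
\caption{Large swarm limit. Velocities are in units of $V_T$. Times are in units of $a/V_T$, at $V_s=V_{LB}+V_T$.}
\label{tab}
\begin{tabular}{c|ccc|cc}
 & \multicolumn{3}{c|}{Critical velocity} & \multicolumn{2}{c}{Search time}\\
$V_{LB}$ & Spiral, as stated & Spiral, recursion & Shuttle & Spiral & Shuttle\\ \hline
1.5 & 2.36 & 1.80 & 1.5 & 1.91 & 0.75\\
2 & 2.88 & 2.24 & 2 & 2.63 & 1.18\\
3 & 3.90 & 3.16 & 3 & 4.21 & 2.37\\
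5 & 5.93 & 5.10 & 5 & 7.87 & 5.56
\end{tabular}
\end{table}

A stronger competitor is the convoy of \cite{wash09}, whose sensors are full disks of diameter $2r$. It holds a standing front at density $1/v$, as the shuttle does with segments. Let such a convoy have density $1/v<\mu<1$ and a common velocity of magnitude $v$ with inward component $c$. A straight runner can slip between two disks if its relative velocity makes an angle larger than $\arcsin\mu$ with the front. The convoy therefore needs $\arcsin(c/v)+\arcsin(1/v)\le\arcsin\mu$. The limiting speeds of advance of the two processes are
\[
c_{\rm convoy}=\frac{\mu^2v^2-1}{\mu w+\sqrt{1-\mu^2}},\qquad
c_{\rm shuttle}=\frac{\mu^2v^2-1}{\mu w^2/v+1-\mu^2}.
\]
Since $w<v$ and $0<1-\mu^2<1$, the second denominator is smaller. The shuttle thus advances strictly faster than the disk convoy at every density in this range.

\section{Conclusions and Future Research Directions}
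For broadside sweepers, inequality (\ref{e:key}) is the only obstacle to holding a straight front, since the shuttle process meets the resulting bound for every admissible barrier velocity and set of evader velocities. On the disk this determines the critical velocity of large swarms whenever $V_{LB}\neq V_T$, and the least search time of round processes above $\max(V_T,V_{LB})$.

The construction on the disk is asymptotic. We have not estimated how large $n$ must be, and we claim no improvement for the swarms of at most $32$ agents plotted in \cite{fb}. Theorem \ref{t:lower} does not cover searches that let the evader region leave the neighborhood of the disk, and Theorem \ref{t:opt} does not cover searches that deform or split it. Natural next steps are to find the rate of convergence in $n$, and to use (\ref{e:mustar}) to treat a closed region in a wind.

\appendix[Proof of Theorem \ref{t:lower}(b)]
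Use the runners and parameters of part (a), and put $s=\sqrt{v^2+1}$. Assume $r<R_0-D$. Replace a sensor with center $p(t)$ by the closed disk of radius $r$ about $p(t)$, which contains it. The runners in this disk at time $0$ have labels of measure $O(r^2)$.

Any other caught runner first meets the disk in the zone, at a point $x=p(t)+re^{i\phi}$. Write $\hat x=x/|x|$ and $\hat p=p/|p|$. If $p$ is differentiable at that time, then $(p'-\hat x)\cdot e^{i\phi}\ge0$. The remaining times contribute a null set of labels. The map from $(t,\phi)$ to the label has absolute Jacobian $r|(p'-\hat x)\cdot e^{i\phi}|/|x|$. Since $|\hat x-\hat p|=O(r)$, integration over the relevant $\phi$ gives at most
\[
\frac{2r|p'-\hat p|}{R_0-D}+O(r^2).
\]
With $f=|p|$ we have
\[
|p'-\hat p|\le\sqrt{s^2-2f'}\le s-f'/s.
\]
At the times concerned, $p$ lies in the zone widened by $r$ on both sides. Applying (\ref{e:clamp}) to that zone with $c=0$ shows that one sweeper catches labels of measure at most
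\[
\frac{2rs(D+\delta)}{R_0-D}+O(r^2).
\]
The $n$ sweepers must catch measure $2\pi D$, and $nr^2\to0$ in the large swarm limit. This gives (b).

\end{document}
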